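# Repetitive play against nature: short proofs by concavity

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Suppose that one game is played again and again. Player I, Nature, fixes an arbitrary sequence $\vartheta_1,\vartheta_2,\dots$ of zeros and ones. At step $k$ player II selects an action $a$ and loses $w(\vartheta_k,a)$. He has exact or noisy information about the earlier states, and he does not know when the play will stop.

If he knew the relative frequency $\bar\vartheta_n$ of ones in advance, he could use a single action throughout and bring his average loss arbitrarily near the Bayes loss $\Phi(\bar\vartheta_n)$. The problem is to approach this value without that knowledge, uniformly in Nature's sequence.

Hannan [6] attained the rate $n^{-1/2}$ by replying optimally to an artificially perturbed frequency. Samuel [14] carried the idea over to sequential statistical decisions. Van Ryzin [13] found that, for finite loss matrices, the error of estimation can itself serve as the perturbation.

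Jílovec and Šubert [9] brought these results together for two states, a bounded loss and an arbitrary set of actions. Their Theorems 1 and 2 bound the excess loss from above and below for a general class of perturbations. Their Theorem 3 deduces the rate $n^{-1/2}$ for independent, identically distributed errors with mean zero, positive variance and a finite third moment. The argument constructs a class of "regular" nearly optimal strategies, proves an integration lemma for functions of bounded variation, and sums by parts. Theorem 3 also needs the Berry–Esseen theorem and a comparison of two normal laws. Related later work includes [5], [7] and [8].

The usual modern proof of such bounds is that of Kalai and Vempala [10], extended to approximate optimization in [3]. It shortens the summation, but it still compares the actions chosen at consecutive steps, so it needs consistent choices and an estimate of the concentration of the noise. Devroye, Lugosi and Neu [4] obtain such estimates for coin-tossing and normal random walks from their explicit distributions. Abernethy, Lee, Sinha and Tewari [1] work instead with a smoothed potential, whose Hessian they bound for normal noise.

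In this paper all three theorems of [9] are proved, in the same setting, without comparing consecutive actions and without any limit theorem or concentration inequality. There are two devices.

* For Theorem 1, the loss of every nearly optimal action is majorized by one explicit Lipschitz function built from $\Phi$. Regular strategies are then unnecessary, and the integration lemma reduces to Fubini's theorem.
* For Theorem 3, Jensen's inequality compares the averages of $k$ and $k+1$ errors in both directions. This alone shows that the smoothed Bayes loss has small second differences. The proof is independent of Theorems 1 and 2 and needs no third moment.

The potential we use is that of [1], and the proof of Theorem 2 is the customary argument of [6] and [10]. A majorant of the form used in Lemma 1 is known in structured prediction as the ramp loss [12]. The first inequality of Lemma 2 is classical [11] and is the Jensen form of identity (14) in [9]. The nearest relative of the rest of that lemma known to me is Stein's proof of a concentration inequality, described in [2]. No result of these papers is assumed below.

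## II. PREREQUISITES

Let $A$ be a nonempty set and let $w:\{0,1\}\times A\to[-K,K]$. For real $x$ put
$$q(a)=w(1,a)-w(0,a),\qquad w(x,a)=w(0,a)+xq(a),\qquad \Phi(x)=\inf_{a\in A}w(x,a).$$
Since $|q|\le 2K$, the function $\Phi$ is concave and $2K$-Lipschitz.

A *strategy* is a map $b$ from the real line into $A$ for which $w(0,b(\cdot))$ and $w(1,b(\cdot))$ are Borel functions. It is *$\varepsilon$-optimal* if $w(x,b(x))\le\Phi(x)+\varepsilon$ for all $x$. Such strategies exist for every $\varepsilon>0$: list countably many actions whose loss vectors are dense among all loss vectors, and let $b(x)$ be the first that qualifies.

The bound in [9] involves a constant $c_0$ with the following property, where $V$ denotes total variation: for every $\varepsilon>0$, some $\varepsilon$-optimal strategy $b$ satisfies
$$V\big(w(i,b(\cdot))\big)\le c_0+\varepsilon,\qquad i=0,1. \tag{1}$$
We put $c_*=\min(4K,c_0)$. We allow $c_0=\infty$, so no construction is required; the constant is kept only to recover the exact bound of [9]. The regular strategies of [9] have bounded variation and are therefore strategies in our sense.

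All three theorems concern the following procedure. Let $\vartheta$ be a fixed sequence of zeros and ones, with $\bar\vartheta_k=k^{-1}\sum_{j\le k}\vartheta_j$ and $\bar\vartheta_0=0$. For $k\ge0$ let $b_k$ be any $\varepsilon_k$-optimal strategy, $\varepsilon_k\ge 0$, and let $\zeta_k$ be an integrable random variable, the *perturbation*. Put
$$x_k=\bar\vartheta_k+\zeta_k,\qquad s_k=b_k(x_k),\qquad r_n=\mathsf E\,\frac1n\sum_{k=1}^n w(\vartheta_k,s_{k-1})-\Phi(\bar\vartheta_n).$$
We compare each loss with an increment of the potential $P_k=k\,\mathsf E\Phi(x_k)$, writing
$$d_k=\mathsf E\,w(\vartheta_k,s_{k-1})-(P_k-P_{k-1}).$$
The increments telescope, $P_0=0$, and $\Phi$ is Lipschitz. Hence
$$\Big|\,nr_n-\sum_{k=1}^n d_k\Big|=|P_n-n\Phi(\bar\vartheta_n)|\le 2Kn\,\mathsf E|\zeta_n|. \tag{2}$$
In each theorem it remains only to estimate $d_k$.

## III. GENERAL THEOREMS

For random variables $X,Y$ write $\rho(X,Y)=\sup_t|\Pr(X\le t)-\Pr(Y\le t)|$. The function in the following lemma is the largest loss in state $i$, after each action has been penalized for failing to be optimal at $x$.

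**Lemma 1.** *Let $i\in\{0,1\}$, $\lambda\ge1$ and*
$$f(x)=\sup_{a\in A}\big\{w(i,a)-\lambda\,[w(x,a)-\Phi(x)]\big\}.$$
*Then $\mathsf Ef(X)-\mathsf Ef(Y)\le c_*\,\rho(X,Y)$ for all real random variables $X,Y$.*

Proof: The square bracket has infimum zero over $a$, so $|f|\le K$. As $\lambda\downarrow1$, $f$ increases pointwise to the function belonging to $\lambda=1$. By bounded convergence we may thus assume $\lambda>1$.

Put $x^*=x+(x-i)/(\lambda-1)$. Then $\lambda w(x,a)=w(i,a)+(\lambda-1)w(x^*,a)$, whence
$$f(x)=\lambda\Phi(x)-(\lambda-1)\Phi(x^*). \tag{3}$$
So $f$ is Lipschitz and $f'(x)=\lambda[\Phi'(x)-\Phi'(x^*)]$ almost everywhere. By concavity this is nonpositive for $x<i$ and nonnegative for $x>i$. Therefore
$$\int|f'|=\sup_{x<i<y}\,[f(x)+f(y)-2f(i)]\le4K.$$

For $b$ as in (1), formula (3) gives
$$f(x)\le w(i,b(x^*))+(\lambda-1)\varepsilon,\qquad f(i)=\Phi(i)\ge w(i,b(i))-\varepsilon.$$
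Since $x^*<i<y^*$, the supremum is also at most $c_0+(2\lambda+1)\varepsilon$ for every $\varepsilon>0$. Hence $\int|f'|\le c_*$, and Fubini's theorem yields
$$\mathsf Ef(X)-\mathsf Ef(Y)=\int f'(t)\,[\Pr(Y\le t)-\Pr(X\le t)]\,dt\le c_*\,\rho(X,Y).\qquad\blacksquare$$

In the rest of this section $\zeta_k=\alpha_kz_k$, where the numbers $\alpha_k>0$ and the random variables $z_k$ satisfy

(C1) $\quad k\alpha_k<(k+1)\alpha_{k+1}$ for all $k\ge0$,

(C2) $\quad c_1=\sup_{k\ge0}\mathsf E|z_k|<\infty$.

Put $u_k=k\alpha_kz_k$. For every action $a$ and every $k\ge1$,
$$\begin{aligned}k\,w(x_k,a)-w(\vartheta_k,a)&=(k-1)\,w(\bar\vartheta_{k-1},a)+u_k\,q(a),\\ (k-1)\,w(x_{k-1},a)&=(k-1)\,w(\bar\vartheta_{k-1},a)+u_{k-1}\,q(a).\end{aligned}\tag{4}$$

**Theorem 1.** *Assume* (C1), (C2) *and, for some real numbers $\gamma_k$,*

(C3) $\quad\mathsf E(z_k\mid z_{k+1})=(1-\gamma_k)z_{k+1}$ *a.s. for all $k\ge0$.*

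*Then, for any $\varepsilon_k$-optimal strategies $b_k$, any $\vartheta$ and any $n\ge1$,*
$$r_n\le 2Kc_1\Big(2\alpha_n+\frac1n\sum_{k=1}^{n-1}k\alpha_k|\gamma_k|\Big)+\frac1n\sum_{k=1}^nk\varepsilon_{k-1}+\frac{c_*}{n}\sum_{k=1}^n\rho_k,$$
*where, $F_k$ being the distribution function of $z_k$,*
$$\rho_k=\rho(x_{k-1},x_k)=\sup_x\Big|F_k\Big(\frac{x-\bar\vartheta_k}{\alpha_k}\Big)-F_{k-1}\Big(\frac{x-\bar\vartheta_{k-1}}{\alpha_{k-1}}\Big)\Big|.$$

Proof: Fix $k\ge1$ and take $f$ with $i=\vartheta_k$ and $\lambda=k$. By the definition of $f$ and Lemma 1,
$$\mathsf E\,w(\vartheta_k,s_{k-1})\le\mathsf Ef(x_{k-1})+k\varepsilon_{k-1}\le\mathsf Ef(x_k)+k\varepsilon_{k-1}+c_*\rho_k.$$
The function $\Psi(u)=\inf_a[(k-1)w(\bar\vartheta_{k-1},a)+uq(a)]$ is concave and $2K$-Lipschitz. By (4),
$$\mathsf Ef(x_k)=P_k-\mathsf E\Psi(u_k),\qquad P_{k-1}=\mathsf E\Psi(u_{k-1}).$$
Jensen's inequality, conditionally on $z_k$, now gives
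$$\begin{aligned}d_k-k\varepsilon_{k-1}-c_*\rho_k&\le\mathsf E\Psi(u_{k-1})-\mathsf E\Psi(u_k)\le 2K\,\mathsf E\big|\mathsf E(u_{k-1}\mid z_k)-u_k\big|\\&\le2Kc_1\big[k\alpha_k-(k-1)\alpha_{k-1}+(k-1)\alpha_{k-1}|\gamma_{k-1}|\big],\end{aligned}$$
the last step by (C1)–(C3). Sum over $k\le n$ and apply (2). $\blacksquare$

This contains Theorem 1 of [9], since $c_*\le c_0+\varepsilon_k$ and
$$\sum_{k=1}^nk\varepsilon_{k-1}\le\sum_{k=1}^n\big((k+1)\varepsilon_k+\varepsilon_{k-1}\big).$$

**Theorem 2.** *Assume* (C1), (C2) *and, for some real numbers $\delta_k$,*

(C4) $\quad\mathsf E(z_{k+1}\mid z_k)=(1-\delta_{k+1})z_k$ *a.s. for all $k\ge1$.*

*Then, for any $\varepsilon_k$-optimal strategies $b_k$, any $\vartheta$ and any $n\ge1$,*
$$r_n\ge-2Kc_1\Big(2\alpha_n+\frac1n\sum_{k=2}^{n}k\alpha_k|\delta_k|\Big)-\frac1n\sum_{k=1}^{n-1}k\varepsilon_k.$$

Proof: Subtract the two lines of (4) at $a=s_{k-1}$. Since $w(x_k,a)\ge\Phi(x_k)$ and $w(x_{k-1},a)\le\Phi(x_{k-1})+\varepsilon_{k-1}$, we obtain
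$$d_k\ge-(k-1)\varepsilon_{k-1}-\mathsf E\big[(u_k-u_{k-1})\,q(s_{k-1})\big].$$
For $k=1$ the last expectation is at most $2Kc_1\alpha_1$. For $k\ge2$, conditioning on $z_{k-1}$ bounds it by
$$2Kc_1\big[k\alpha_k-(k-1)\alpha_{k-1}+k\alpha_k|\delta_k|\big].$$
Sum over $k\le n$ and apply (2). $\blacksquare$

The bound in Theorem 2 of [9] is this one with the further nonpositive terms $-4Kc_1\alpha_1/n$ and $-\varepsilon_n$.

## IV. APPLICATION TO THE REPETITIVE PLAY

For artificial randomization of Hannan's kind, let all $z_k$ equal one bounded random variable with a Lipschitz distribution function. Take $\alpha_k=k^{-1/2}$ and $\varepsilon_k=k^{-2}$ for $k\ge1$, and $\alpha_0=\varepsilon_0=1$. Then $\gamma_k=\delta_k=0$ and $|x_k-x_{k-1}|=O(1/k)$, while $x_k$ has a density bounded by $O(\sqrt k)$. Hence $\rho_k=O(k^{-1/2})$, and Theorems 1 and 2 give $|r_n|=O(n^{-1/2})$ uniformly in $\vartheta$.

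In the statistical problem player II sees only $\vartheta_k+h_k$ and replies to the mean of his observations. The perturbation is then
$$\zeta_k=\bar h_k=\frac1k\sum_{j=1}^kh_j,\qquad\zeta_0=0.$$
We treat this case directly, using nothing from Section III. Assume that

(H) $\quad h_1,h_2,\dots$ are independent and identically distributed, $\mathsf Eh_1=0$ and $0<\mathsf E|h_1|<\infty$.

Put
$$\mu_k=\mathsf E|\bar h_k|,\qquad M=\max(1,\,16/\mu_1^2),\qquad\varphi_k(x)=\mathsf E\Phi(x+\bar h_k).$$
Each $\varphi_k$ is concave, and $P_k=k\varphi_k(\bar\vartheta_k)$.

**Lemma 2.** *Assume* (H). *Let $k\ge1$ and $\eta=2K\mu_k/(k+1)$. For all $x$ and all $|t|\le1/(k+1)$,*
$$0\le\varphi_{k+1}(x)-\varphi_k(x)\le\eta, \tag{5}$$
$$D_t(x):=2\varphi_k(x)-\varphi_k(x+t)-\varphi_k(x-t)\le M\eta. \tag{6}$$

Proof: The mean $\bar h_{k+1}$ is the average of the $k+1$ means obtained by leaving out one term, and each of these is distributed as $\bar h_k$. Concavity of $\Phi$ thus gives $\varphi_k\le\varphi_{k+1}$.

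On the other hand, $\bar h_{k+1}=\bar h_k+\xi-\bar h_k/(k+1)$, where $\xi=h_{k+1}/(k+1)$ is independent of $\bar h_k$. The Lipschitz property gives $\varphi_{k+1}(x)\le\mathsf E\varphi_k(x+\xi)+\eta$. One of $\xi^+,\xi^-$ always vanishes, so
$$\varphi_k(x+\xi)=\varphi_k(x+\xi^+)+\varphi_k(x-\xi^-)-\varphi_k(x).$$
Both $\xi^+$ and $\xi^-$ have mean $\tau=\mu_1/(2k+2)$. Applying Jensen's inequality to each, we arrive at
$$\varphi_k(x)\le\varphi_{k+1}(x)\le\varphi_k(x)-D_\tau(x)+\eta.$$
As $D_\tau\ge0$, this proves (5). It also shows that $D_\tau\le\eta$ everywhere.

The identity $D_{2t}(x)=D_t(x-t)+2D_t(x)+D_t(x+t)$ now gives $D_{2^j\tau}\le4^j\eta$. Take the least $j\ge0$ with $2^j\tau\ge1/(k+1)$; then $4^j\le M$. Since $D_t(x)$ is even and convex in $t$, it is nondecreasing in $|t|$, and (6) follows. $\blacksquare$

**Theorem 3.** *Assume* (H) *and let $\zeta_k=\bar h_k$. For any $\varepsilon_k$-optimal strategies $b_k$, any $\vartheta$ and any $n\ge1$,*
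$$n|r_n|\le2K\Big(1+\mu_1+n\mu_n+(M+1)\sum_{k=1}^{n-1}\mu_k\Big)+\sum_{k=1}^{n-1}(k+2)\varepsilon_k. \tag{7}$$
*In particular, suppose that $\mathsf Eh_1^2=\sigma^2<\infty$ and that*
$$\frac1n\sum_{k=1}^n\big((k+1)\varepsilon_k+\varepsilon_{k-1}\big)<\frac{c_2}{\sqrt n}\quad\text{for all }n\ge1.$$
*Then, for all $\vartheta$ and $n\ge 1$,*
$$|r_n|<\frac c{\sqrt n},\qquad c=c_2+2K\big(1+(2M+4)\sigma\big).$$

Proof: Fix $k\ge1$. The function $\ell(x)=\mathsf E\,w(x+\bar h_k,s_k)$ is affine. The gap $g=\ell-\varphi_k$ is nonnegative, and $g(\bar\vartheta_k)\le\varepsilon_k$.

Let $t=\bar\vartheta_{k+1}-\bar\vartheta_k$, so that $|t|\le1/(k+1)$. By (6),
$$0\le g(\bar\vartheta_{k+1})\le g(\bar\vartheta_k+t)+g(\bar\vartheta_k-t)=2g(\bar\vartheta_k)+D_t(\bar\vartheta_k)\le2g(\bar\vartheta_k)+M\eta. \tag{8}$$
Since $\ell$ is affine,
$$\mathsf E\,w(\vartheta_{k+1},s_k)=(k+1)\ell(\bar\vartheta_{k+1})-k\ell(\bar\vartheta_k)-\mathsf E[\bar h_kq(s_k)].$$
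Substituting $\ell=\varphi_k+g$, we get
$$d_{k+1}=\big[(k+1)g(\bar\vartheta_{k+1})-kg(\bar\vartheta_k)\big]-(k+1)\big[\varphi_{k+1}-\varphi_k\big](\bar\vartheta_{k+1})-\mathsf E[\bar h_kq(s_k)].$$
By (8), the first term lies between $-k\varepsilon_k$ and $(k+2)\varepsilon_k+2KM\mu_k$. By (5), the second, with its sign, lies between $-2K\mu_k$ and $0$. The third has modulus at most $2K\mu_k$. As $M\ge1$,
$$|d_{k+1}|\le(k+2)\varepsilon_k+2K(M+1)\mu_k.$$
Also $|d_1|\le K+|\varphi_1(\vartheta_1)|\le2K(1+\mu_1)$. Now (2) gives (7).

If the variance is finite, then $\mu_k\le\sigma/\sqrt k$ and $\sum_{k<n}\mu_k\le2\sigma\sqrt n$. The last sum in (7) is less than $c_2\sqrt n$ by hypothesis, and the second assertion follows. $\blacksquare$

The second assertion is Theorem 3 of [9], freed from the assumptions of regularity and of a finite third moment.

## Summary

A game with two states, a bounded loss and an arbitrary action set is repeated against a sequence of states fixed in advance. The three theorems of Jílovec and Šubert on the expected excess loss are given short proofs, valid for all measurable nearly optimal strategies. The upper and lower bounds for general perturbations hold under their conditions (C1), (C2) with (C3) and (C4), respectively. The rate $n^{-1/2}$ holds for independent, identically distributed errors with mean zero and finite positive variance, under their condition on the accuracies $\varepsilon_k$. Its proof uses Jensen's inequality in place of normal approximation.
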